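# A Short Proof of the Quantum Approximation of Normalized Schatten 2-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized Schatten 2-norm gives a distance between quantum operations that can be estimated efficiently. Chen, Miyahara, Bouchard and Roychowdhury showed that, for a linear combination of unitaries, one control qubit and a depth-one circuit driven by a single random angle estimate this norm to precision $\epsilon$. Their sample bound is independent of the system size and is $O(\epsilon^{-4}\log(2/\delta))$ in the worst case, where $\delta$ is the failure probability. We give a short proof for the same circuit and estimator. Equally spaced shifts of the angle produce an orthonormal basis, so the mean of a sample is a normalized trace. Markov's inequality then bounds the error of the norm directly. The proof shows that any number of samples above $\epsilon^{-2}\log(2/\delta)$ suffices. We also give short proofs of the accompanying fidelity guarantees, and show that one of them needs a restriction on its parameters.

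## 1 Introduction

A variational algorithm that learns a quantum operation needs a loss function that can be measured at a cost independent of the dimension $N=2^n$. Normalized traces have this property. In the one clean qubit model of Knill and Laflamme [2], a Hadamard test on a random computational basis state estimates $\operatorname{Tr}(U)/N$, because a trace is a sum over a basis [3, Section 1]. Cade and Montanaro [4] studied Schatten norms in this model.

Chen, Miyahara, Bouchard and Roychowdhury [1] replace the random basis state by a product state $|x(\theta)\rangle$ that depends on one random angle. Their main theorem [1, Theorem 3] states that

$$
m=O\!\left(\frac{\log(2/\delta)}{\epsilon^2}\,\min\{\epsilon^{-2},\|\tilde U\|_{S_2}^{-2}\}\right)\tag{1}
$$

angles suffice to estimate the normalized Schatten 2-norm of a mixed quantum operation $\tilde U$, with constant depth overhead. Their proof has three stages. It first computes every entry of $\mathbb E|x(\theta)\rangle\langle x(\theta)|$ by expanding trigonometric products over subsets of the qubits, using the fact that signed sums of the frequencies never vanish. It then applies Hoeffding's inequality to the squared norm. Finally, it passes to the square root by a case analysis.

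The shortest route to the first stage that we know of is the spectral argument of Shen et al. [5, Appendix A], given for states evolved for a single random time. To apply it here, one diagonalizes the generator of the circuit, checks that its spectrum is nondegenerate and that the initial state has equal weight on all eigenvectors, and integrates out the off-diagonal phases.

Our proof needs no expansion, diagonalization or evaluation of an integral. The overlap of two sampling states is a product of cosines, and for suitable shifts of the angle one factor is zero. So $|x(\theta)\rangle$ is already a random member of an orthonormal basis, and the reasoning of [3] applies to it. We then replace the other two stages by one application of Markov's inequality, which also removes the minimum from (1).

The square-root tail bound that we use is not new. For binomial variables it goes back to Okamoto [6], and a version for bounded variables appears in [7, Corollary 2.17]. We prove it in full by the exponential moment method [8], so the proof of the main theorem quotes no concentration theorem and no lemma of [1].

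Section 2 fixes the notation. Section 3 proves the two lemmas, and Section 4 deduces the main theorem. Section 5 treats the fidelity guarantees [1, Lemma 4 and Theorem 4], and Section 6 gives a consequence for circuit learning. Appendix A shows that [1, Theorem 4] fails as printed when both similarity parameters are close to 1.

## 2 Background and Notations

We work with $n\ge1$ qubits and put $N=2^n$. Logarithms are natural.

**Definition 1.** The *normalized Schatten 2-norm* of $A\in\mathbb C^{N\times M}$ is $\|A\|_{S_2}=\sqrt{\operatorname{Tr}(AA^\dagger)/N}$.

A *mixed quantum operation* is a sum $\tilde U=\sum_{\kappa=1}^K\alpha_\kappa U_\kappa$, where the $U_\kappa$ are unitaries given as circuits, $K=O(1)$, and $\sum_\kappa|\alpha_\kappa|\le1$. By the triangle inequality, its operator norm is at most 1.

The sampling circuit of [1] is the single layer $S(\theta)=\bigotimes_{j=1}^nR_y(2^{j+1}\theta)$. It prepares

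$$
|x(\theta)\rangle=S(\theta)|\mathbf 0\rangle=\bigotimes_{j=1}^n\big(\cos(2^j\theta)|0\rangle+\sin(2^j\theta)|1\rangle\big).
$$

For independent angles $\theta_1,\dots,\theta_m\sim\mathrm{Uni}[-\pi,\pi]$, the estimator of [1] is

$$
\widehat{\|A\|}_{S_2}=\sqrt{\frac1m\sum_{i=1}^m\langle x(\theta_i)|AA^\dagger|x(\theta_i)\rangle}.\tag{2}
$$

The *Hadamard test* for a unitary $V$ on a state $|x\rangle$ uses one control qubit, initially $|0\rangle$. It applies $H$ to the control, then controlled-$V$, then $H$ again, and measures the control. The outcome $M\in\{0,1\}$ equals 1 with probability $\|(I-V)|x\rangle\|^2/4$. Hence the sign $(-1)^M$ has mean $\operatorname{Re}\langle x|V|x\rangle$.

The fidelity of two pure states is $\mathcal F(u,v)=|\langle u|v\rangle|^2$.

**Definition 2.** Unitaries $U_1,U_2$ are *pure-state $(\epsilon,\delta)$-similar* if a uniformly random unit vector $\psi\in\mathbb C^N$ satisfies $\mathcal F(U_1\psi,U_2\psi)\ge1-\epsilon$ with probability at least $1-\delta$.

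## 3 Sampling Lemmas for the Normalized Trace and Its Square Root

We first find the mean of one sample.

**Lemma 1.** *Let $t_k=k\pi/2^{n+1}$. For every $\theta$, the states $|x(\theta+t_k)\rangle$, $0\le k<N$, form an orthonormal basis. Consequently, for every $A\in\mathbb C^{N\times N}$ and $\theta\sim\mathrm{Uni}[-\pi,\pi]$,*

$$
\mathbb E\,\langle x(\theta)|A|x(\theta)\rangle=\frac{\operatorname{Tr}(A)}N.
$$

*Proof.* Taking inner products qubit by qubit gives

$$
\langle x(\theta)|x(\theta+t)\rangle=\prod_{j=1}^n\cos(2^jt).\tag{3}
$$

Any two of the $N$ angles differ by some $t_k$ with $0<k<N$. Write $k=2^vq$ with $q$ odd and $0\le v<n$. The factor $j=n-v$ in (3) is then $\cos(q\pi/2)=0$. So the $N$ unit vectors are orthogonal, and

$$
\operatorname{Tr}(A)=\sum_{k=0}^{N-1}\langle x(\theta+t_k)|A|x(\theta+t_k)\rangle .
$$

Since $x$ is $2\pi$-periodic, all $N$ terms have the same expectation. ∎

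Up to single-qubit gates and phases, this basis is the Fourier basis in its familiar product form [9, Section 5.1].

Next we bound the error of the square root of a sample mean (compare [6, 7]).

**Lemma 2.** *Let $X_1,\dots,X_m\in[0,1]$ be independent with common mean $a^2$, where $a\ge0$. Let $\hat a=\sqrt{\frac1m\sum_iX_i}$. For every $\epsilon>0$,*

$$
\mathbb P(|\hat a-a|\ge\epsilon)\le2e^{-m\epsilon^2}.
$$

*Proof.* If $a=0$, then $\hat a=0$ almost surely. Otherwise fix $b>0$ and put $r=b/a$. Convexity gives $r^{X_i}\le1+(r-1)X_i$, and we also have $\log r\ge1-1/r$. Therefore

$$
\mathbb E\,r^{X_i}\le e^{ab-a^2}\qquad\text{and}\qquad r^{b^2}\ge e^{b^2-ab}.
$$

Markov's inequality, applied to $r^{m\hat a^2}=\prod_ir^{X_i}$, gives

$$
\mathbb P\big(r^{m\hat a^2}\ge r^{mb^2}\big)\le e^{m(ab-a^2)-m(b^2-ab)}=e^{-m(a-b)^2}.
$$

This event is $\{\hat a\ge b\}$ if $b>a$ and $\{\hat a\le b\}$ if $b<a$. Take $b=a\pm\epsilon$ and add the two bounds. (If $a<\epsilon$, the lower tail is empty. If $a=\epsilon$, let $b\downarrow0$.) ∎

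## 4 Approximating the Normalized Schatten 2-Norm of a Mixed Quantum Operation

As in [1, Theorem 3], the sample complexity counts angles, and the expectation values in (2) are treated as exact. We remove this convention after the proof.

**Theorem 1 (main theorem).** *Let $\tilde U$ be a mixed quantum operation. Each term of its estimator (2) can be measured by Hadamard tests with one control qubit and depth overhead $O(1)$. For every $\epsilon>0$ and $m\ge1$,*

$$
\mathbb P\Big(\Big|\widehat{\|\tilde U\|}_{S_2}-\|\tilde U\|_{S_2}\Big|<\epsilon\Big)\ge1-2e^{-m\epsilon^2}.
$$

*In particular, this probability exceeds $1-\delta$ whenever $m>\epsilon^{-2}\log(2/\delta)$.*

*Proof.* The terms $X_i=\|\tilde U^\dagger|x(\theta_i)\rangle\|^2$ are independent and lie in $[0,1]$. By Lemma 1 their mean is $\|\tilde U\|_{S_2}^2$. Lemma 2 gives the inequality.

To measure the terms, we use pairwise tests as in [1]. Absorb the phase of $\alpha_\kappa$ into $U_\kappa$, so that $\alpha_\kappa\ge0$. This costs a phase gate on the control qubit. Let $Z_{\kappa\lambda}=\pm1$ be the sign returned by the Hadamard test for $U_\kappa U_\lambda^\dagger$ on $|x(\theta)\rangle$. Then

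$$
Z=\sum_{\kappa,\lambda}\alpha_\kappa\alpha_\lambda Z_{\kappa\lambda}\in[-1,1],\qquad\mathbb E[Z\mid\theta]=\langle x(\theta)|\tilde U\tilde U^\dagger|x(\theta)\rangle.\tag{4}
$$

Besides the controlled input circuits, each test uses only the layer $S(\theta)$ and $O(1)$ gates on the control qubit. ∎

Theorem 1 contains the bound (1). If $\epsilon\le1$, the minimum in (1) is at least 1. If $\epsilon>1$, there is nothing to prove, since the norm and its estimate both lie in $[0,1]$. This completes the proof of [1, Theorem 3].

The same two lemmas control measurement noise. Let $Z_1,\dots,Z_m\in[-1,1]$ be independent and identically distributed, with average $\bar Z$. Apply Lemma 2 to $(1+Z_i)/2$, and use $|u-v|\le2|\sqrt u-\sqrt v|$ on $[0,1]$. This gives

$$
\mathbb P(|\bar Z-\mathbb EZ_1|\ge t)\le2e^{-mt^2/16}.\tag{5}
$$

So $O(t^{-2}\log(2/\delta))$ repetitions of (4) at a fixed angle determine one term of (2) to precision $t$, with probability at least $1-\delta$. For the rate (1), even one repetition per angle is enough.

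**Corollary 1.** *Let $a=\|\tilde U\|_{S_2}$. Sample (4) once at each angle $\theta_i$, using $K^2m$ circuit runs in all, and put $s=\sqrt{\max\{\bar Z,0\}}$. If*

$$
m>16\,\epsilon^{-2}\log(2/\delta)\min\{\epsilon^{-2},a^{-2}\},
$$

*then $\mathbb P(|s-a|<\epsilon)>1-\delta$.*

*Proof.* Lemma 1 gives $\mathbb EZ=a^2$. If $|s-a|\ge\epsilon$, then $|\bar Z-a^2|\ge|s-a|(s+a)\ge\epsilon\max\{\epsilon,a\}$. Now apply (5). ∎

**Remark.** The inequality in Theorem 1 uses only that the operator norm is at most 1, so it holds for every such matrix with $N$ rows. For square matrices, Lemma 1 and (5), applied to real and imaginary parts, also estimate the normalized trace. In a dimension $N'$ with $N/2<N'<N$, the sampler of [1] keeps $N'$ coordinates of $x(\theta)$ and rescales them by $\sqrt{N/N'}$. This amounts to padding the matrix with zeros and changes the errors by a factor of at most 2. We thus recover [1, Theorems 1 and 2], whose implied constants must depend on the scale of the matrix.

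## 5 From the Norm Estimate to Fidelity-Based Similarity

Let $U_1,U_2$ be unitaries. Write $d=\|U_1-U_2\|_{S_2}$, and let $\hat d$ be its estimate (2). Similarity is automatic if $\epsilon\ge1$ or $\delta\ge1$, so assume $0<\epsilon,\delta<1$. The threshold used in [1] is

$$
T=\frac{\epsilon}{1+\sqrt{2(1/\delta-1)}}.
$$

The square of the denominator is at least $2/\delta-1\ge1/\delta$. Hence $T\le\epsilon\sqrt\delta\le\sqrt{\epsilon\delta}$, and the next lemma contains [1, Lemma 4]. It rests on the standard interpretation of $d$ as an average-case distance (see [10, Section 5.1.1]).

**Lemma 3.** *If $d\le\sqrt{\epsilon\delta}$, then $U_1,U_2$ are pure-state $(\epsilon,\delta)$-similar.*

*Proof.* For unit vectors $u,v$ and $c=\operatorname{Re}\langle u|v\rangle$,

$$
1-\mathcal F(u,v)\le1-c^2\le2-2c=\|u-v\|^2.
$$

Unitary invariance gives $\mathbb E|\psi\rangle\langle\psi|=I/N$, so $\mathbb E\|U_1\psi-U_2\psi\|^2=d^2$. By Markov's inequality, $1-\mathcal F(U_1\psi,U_2\psi)$ exceeds $\epsilon$ with probability at most $d^2/\epsilon\le\delta$. ∎

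Similarity is a fixed property of the pair $U_1,U_2$. The confidence asserted in [1, Theorem 4] is therefore a bound on the probability of certifying a dissimilar pair, and we state it in that form.

**Theorem 2.** *Let $0<\hat\delta<1$, $C\ge4T^2$ and $\eta=\sqrt{C\log(2/\hat\delta)/m}$. If $U_1,U_2$ are not pure-state $(\epsilon,\delta)$-similar, then the inequality*

$$
\hat d+\min\{\sqrt\eta,\ \eta/d\}\le T\tag{6}
$$

*holds with probability at most $\hat\delta$.*

*Proof.* Lemma 3 gives $d>T$. If $\sqrt\eta\le\eta/d$, then $\sqrt\eta\ge d>T$ and (6) never holds. Otherwise the minimum is $\eta/d$. Put $\rho=2\sqrt{\log(2/\hat\delta)/m}$, so that $\eta\ge T\rho$. Theorem 1, applied to $(U_1-U_2)/2$, gives $\hat d+\rho>d$ with probability at least $1-\hat\delta$. On that event,

$$
\hat d+\frac\eta d\ge\frac Td(\hat d+\rho)>T.\qquad∎
$$

The choice $C=2$ is [1, Theorem 4] with its printed constants. It is allowed whenever $T\le1/\sqrt2$. This covers every $\epsilon$ when $\delta\le0.92$, and every $\delta$ when $\epsilon\le0.7$. The choice $C=4$ is allowed for all parameters. Appendix A shows that $C=2$ is not valid for all parameters.

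## 6 An Application to Quantum Circuit Learning

Suppose a circuit $U$ has been trained to approximate a target $V$, and we wish to check it on fresh angles. At each angle $\theta_i$, run one Hadamard test for $UV^\dagger$ and record the bit $M_i$. By Lemma 1,

$$
\mathbb EM_i=\tfrac14\|I-UV^\dagger\|_{S_2}^2=\tfrac14\|U-V\|_{S_2}^2.
$$

Lemma 2 applies directly to these bits. Their average $\bar M$ gives an estimate $2\sqrt{\bar M}$ that is within $\epsilon$ of $\|U-V\|_{S_2}$ with probability greater than $1-\delta$, provided $m>4\epsilon^{-2}\log(2/\delta)$. Here $m$ is the total number of circuit runs, with measurement noise included.

## 7 Concluding Remarks

The approximation theorem of [1] follows from two elementary facts. The sampling states fall into orthonormal bases, and the square root of a bounded nonnegative sample mean concentrates at a rate independent of the mean. The first fact also shows that the angle need not be continuous. Choosing it uniformly from $t_0,\dots,t_{N-1}$ takes $n$ random bits and gives the same guarantees.

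The rate $\epsilon^{-2}\log(2/\delta)$ counts angles for a general mixed operation, and circuit runs for a difference of two unitaries. For a general mixed operation, our bound on circuit runs is that of Corollary 1.

## Appendix A: Theorem 2 Supplement

We show that Theorem 2 can fail for $C=2$ if the condition $C\ge4T^2$ is dropped. The proof in [1] applies the sampling bound to $(U_1-U_2)/\sqrt2$, whose coefficients have absolute sum $\sqrt2>1$. This does not affect the main theorem.

Take

$$
\epsilon=\delta=0.999,\qquad m=10,\qquad\hat\delta=2e^{-8}<2^{-10}.
$$

Let $P$ be the projection onto the span of the orthonormal states $|x(t_k)\rangle$ with $N/2\le k<N$. Put $U_1=I$ and $U_2=I-2P$. Then $d=\sqrt2$, $\eta/d=\sqrt{0.8}<0.9$ and $T>0.95$. So (6) holds whenever $\hat d\le0.05$.

*The pair is not similar for large $N$.* For a uniformly random $\psi$, the variable $\|P\psi\|^2$ has the $\mathrm{Beta}(N/2,N/2)$ distribution, with mean $1/2$ and variance $1/(4(N+1))$. The fidelity $\mathcal F=(1-2\|P\psi\|^2)^2$ therefore has mean $1/(N+1)$. For $N\ge10^6$, Markov's inequality gives

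$$
\mathbb P(\mathcal F\ge1-\epsilon)\le\frac{1000}{N+1}<1-\delta.
$$

*The pair is certified too often for large $N$.* By the double-angle formula, the product (3) equals $\sin(2Nt)/(N\sin2t)$ whenever $\sin 2t\ne0$. Fix $\theta\in(0,\pi/4)$. For $N/2\le k<N$ we have $t_k\in[\pi/4,\pi/2)$, and so

$$
\sin\big(2(t_k-\theta)\big)\ge c_\theta:=\min\{\sin2\theta,\cos2\theta\}>0.
$$

It follows that $\|P|x(\theta)\rangle\|^2\le1/(2Nc_\theta^2)$, which tends to 0 as $n\to\infty$. Since $x(\theta+\pi/2)=-x(\theta)$, the same limit holds on $(0,\pi/4)+\frac\pi2\mathbb Z$, a set of probability $1/2$.

With probability $2^{-10}$ all ten angles lie in this set, and then

$$
\hat d^{\,2}=\frac4{10}\sum_{i=1}^{10}\|P|x(\theta_i)\rangle\|^2\longrightarrow0.
$$

By Fatou's lemma, the probability of (6) has lower limit at least $2^{-10}$ as $n\to\infty$. It therefore exceeds $\hat\delta$ for all sufficiently large $n$. ∎
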